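# The Number of Exact Cross-Sections Needed to Identify a Finite Mixture of Logistic Growth Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated cross-sectional (RCS) data record the distribution of a population at several times, without linking individuals across times. Cho, Cho, Jo and Hwang fit parameter distributions of differential equations to such data and leave their identifiability open. We determine, to first order, how many observation times any method needs for their logistic model. We assume exact cross-sections, a known common initial value, and parameters in a compact box with capacities above that value. The least number of times that identifies every distribution with at most $H$ atoms is then

$$(1+o(1))\frac{\log H}{\log\log H}.$$

The lower bound holds for every schedule. The upper bound holds for almost every schedule whose consecutive times have a large enough ratio, which we do not compute. An explicit ratio loses at most a factor $2+o(1)$. Linear observations of two parameters need more than $\log_2H$ times, so nonlinearity helps identification. For a product of two gating variables, we also show that five generic times identify every finitely supported distribution.

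## I. Introduction

Differential equations with subject-dependent parameters are a standard description of heterogeneous populations. When measurement destroys the subject, the data contain only the distribution of the state at each observation time. Estimating the parameters then means finding a parameter distribution that reproduces these snapshots.

Cho et al. [1] do this with an emulator-informed deep generative model (EIDGM). They use the logistic equation both as a benchmark and for their amyloid-β data. In the benchmark, finitely many parameter pairs are drawn from a box, all trajectories start at the same value, and the snapshots have no noise. Their mathematical analysis concerns the accuracy of the emulator. It does not decide whether a perfect fit to the snapshots recovers the right distribution.

In this paper, we find the number of observation times needed in that setting. The answer limits every possible improvement of the emulator or the generator, and suitable schedules attain it.

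### A. Contribution

- For any $T$ times, we construct two different logistic populations with identical snapshots and at most $(T+1)!/2$ atoms each.
- For large $T$, we prove that almost every sufficiently separated schedule identifies all populations with at most $T!/6^T$ atoms. With an explicit separation ratio, the bound is $T^{(1/2-o(1))T}$. Uniqueness holds among all probability distributions on the box.
- We give a two-parameter system for which five generic times identify every finitely supported distribution, however many atoms it has.

### B. Related works

**Estimation from snapshots.** Jo, Cho and Hwang [2] gave an earlier estimator for RCS data. Zeng, Ishii and Allgöwer [3] studied recovery of finite ensembles of linear systems from unlabeled outputs. For a single analytic system with $d$ parameters, Sontag [4] showed that $2d+1$ generic experiments suffice. Applied to a mixture, such a parameter count is linear in $H$.

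**Reconstruction from projections.** Rényi [5] and Heppes [6] showed that $H+1$ projections determine $H$ points in the plane. Alpers [7] recently obtained $O(\sqrt H)$ for lattice sets. For generic directions, Matoušek, Přívětivý and Škovroň [8] obtained $O(\log H\log\log H)$; see [9] for recent work in general dimension. For planar projections, no bound below $\log_2H$ is possible, because the classical cube construction gives two different sets of $2^{T-1}$ points with the same $T$ projections [8]. We know of no earlier sublogarithmic bound for logistic mixtures.

**Sparse polynomials and transcendence.** Draisma, Kahle and Wiersig [10] proved that a nonzero polynomial vanishing on all matrices of rank $T$ has at least $(T+1)!$ terms. Our removal of one time after another parallels their removal of rows. The additional difficulty here is that the growth rates may be chosen after the times, so as to create algebraic relations among the observations. We control these relations with a theorem of Bays, Kirby and Wilkie [11], which rests on Ax's theorem [12]. No conjecture is used.

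## II. Methods

### A. Description of the identification problem

Consider

$$y'=ry(1-y/K),\qquad y(0)=y_0,\qquad (r,K)\in\mathcal P=[r_-,r_+]\times[K_-,K_+],$$

where $0<r_-<r_+$ and $0<y_0<K_-<K_+$.

A *design* is a list of times $0<t_1<\dots<t_T$. It is *$q$-separated* if $t_{j+1}>qt_j$ for all $j$. The *snapshots* of a probability distribution $\mu$ on $\mathcal P$ are the laws of $y(t_1),\dots,y(t_T)$. A design *identifies* $\mu$ if no other probability distribution on $\mathcal P$ has the same snapshots. Let $T^*(H)$ be the least length of a design that identifies every $\mu$ with at most $H$ atoms.

Put $a=1/y_0-1/K>0$ and $\phi(u)=1-e^{-u}$. We use $v=(r_v,a_v)$ as coordinates on $\mathcal P$. Solving the equation shows that observing $y(t)$ is equivalent to observing

$$z_v(t):=\frac1{y_0}-\frac1{y(t)}=a_v\,\phi(r_vt).$$

The function $u\phi'(u)/\phi(u)=u/(e^u-1)$ is strictly decreasing. Hence

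$$r>r'\quad\Longrightarrow\quad \phi(rt)/\phi(r't)\ \text{ is strictly decreasing in }t>0.\tag{1}$$

Call $v\ne w$ *partners at $t$* if $z_v(t)=z_w(t)$. Partners have different rates, and by (1) they are partners at only one positive time.

### B. Ambiguous sets

**Definition II.1.** A nonempty finite set $S$ of parameter points is *$j$-ambiguous* if each of its points has a partner in $S$ at each of $t_1,\dots,t_j$. Write $N(S)$ for the number of distinct values $z_v(t_1)$ with $v\in S$.

**Lemma 1.** Suppose that a design with $T\ge2$ fails to identify a distribution with at most $H$ atoms. Then there is a $T$-ambiguous set $S\subset\mathcal P$ with $N(S)\le H$ and $|S|\le H^2$.

*Proof.* Let $\mu$ be that distribution, and let $\nu\ne\mu$ have the same snapshots. The map $v\mapsto(z_v(t_1),z_v(t_2))$ is injective, so both distributions are carried by one set of at most $H^2$ points. Take $S=\operatorname{supp}(\mu-\nu)$. At each observation time, every level set in $S$ has signed mass zero and so is not a singleton. The values at $t_1$ lie in the support of the first snapshot. ∎

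The next lemma is the extreme-point argument of [5], [6], applied to curves.

**Lemma 2.** A $j$-ambiguous set has at least $j+1$ distinct rates.

*Proof.* For $h\le j$, at least two points maximize $z_v(t_h)$. Let $p_h^+>p_h^-$ be the largest and smallest of their rates. By (1), no point with rate above $p_h^-$ is a maximizer at a later time. Thus $p_{h+1}^+\le p_h^-$, and $p_1^+>p_1^->\dots>p_j^-$. ∎

### C. Generic designs

Let $\mathcal R$ be $\mathbb R$ or an ultrapower of the ordered exponential field $\mathbb R$. The ultrapower is needed only for Theorem III.2. Statement (1) is first-order, so it and Lemma 2 hold in $\mathcal R$.

An element is *exponentially algebraic* over a set $A$ if it is a coordinate of a nonsingular solution of a square system $f(x,e^x)=0$, where the components of $f$ are polynomials over $\mathbb Z[A]$. A design is *generic* if no $t_j$ is exponentially algebraic over the other times. In particular, generic times are algebraically independent over $\mathbb Q$.

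Almost every real design is generic. Indeed, there are countably many systems, and nonsingular solutions are isolated. Fixing all times but one therefore excludes only countably many values of that time, and Fubini's theorem applies.

For a finite-dimensional $\mathbb Q$-subspace $Y\subset\mathcal R$, define its *defect* by

$$\kappa(Y)=\dim_{\mathbb Q}Y-\operatorname{td}\big(\mathbb Q(e^Y)/\mathbb Q\big),$$

where td denotes transcendence degree. Adding one dimension to $Y$ raises the transcendence degree by at most one. Thus $\kappa$ is nonnegative and monotone under inclusion. Write $\mathbb Q(\mathbf t)=\mathbb Q(t_1,\dots,t_T)$.

**Theorem II.1 (Bays–Kirby–Wilkie).** If the design is generic in $\mathcal R$, then every such $Y$ satisfies

$$\kappa(Y)\le\dim_{\mathbb Q(\mathbf t)}\operatorname{span}_{\mathbb Q(\mathbf t)}Y.$$

This is [11, Theorem 1.3], which holds in every exponential field, with trivial kernel and with $C$ the exponential algebraic closure of the empty set. The transcendence degree there is taken over $C(\mathbf t)$, which gives a stronger inequality.

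## III. Results

### A. Logistic population model: a lower bound for every design

**Theorem III.1.** For every design of length $T$, two different distributions on $\mathcal P$, each with at most $(T+1)!/2$ atoms, have the same snapshots.

*Proof.* Fix an interior point $(r_*,a_*)$ and choose rates $r_0>r_1>\dots>r_T$ near $r_*$. For each permutation $\sigma$ of $\{0,\dots,T\}$, put

$$v_\sigma=\Big(r_{\sigma(0)},\ a_*\prod_{h=1}^T\frac{\phi(r_{\sigma(h)}t_h)}{\phi(r_*t_h)}\Big).$$

These points lie in $\mathcal P$ when the rates are close enough to $r_*$. Let $\mu$ and $\nu$ be the laws of $v_\sigma$ for a uniform even and a uniform odd permutation, respectively. Exchanging $\sigma(0)$ and $\sigma(j)$ changes the parity and preserves $z_{v_\sigma}(t_j)$. Hence the snapshots agree.

Among permutations fixing $0$, undoing an inversion strictly increases the second coordinate, by (1). So only the identity gives the point $v_{\rm id}$. This point is an atom of $\mu$ and not of $\nu$. ∎

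### B. Logistic population model: matching upper bounds

**Theorem III.2.** There is an absolute constant $T_0$ with the following property. For each $T\ge T_0$, there exists $q=q(T,\mathcal P)$ such that every generic $q$-separated design of length $T$ identifies every distribution with at most $T!/6^T$ atoms.

**Corollary 1.** As $H\to\infty$,

$$T^*(H)=\frac{\log H}{\log\log H-\log\log\log H+O(1)}.$$

*Proof.* For large $H$ and $T=T^*(H)$, the two theorems give

$$(T-1)!/6^{T-1}<H<(T+1)!/2.$$

Thus $\log H=T(\log T+O(1))$, which inverts to the stated formula. ∎

The ratio $q$ in Theorem III.2 comes from a compactness argument. An explicit ratio already gives the optimal order.

**Theorem III.3.** Let $\varepsilon>0$, and let $T$ be sufficiently large in terms of $\varepsilon$. Every generic $(r_+/r_-)$-separated design of length $T$ identifies every distribution with at most $T^{(1/2-\varepsilon)T}$ atoms. Consequently, $(2+o(1))\log H/\log\log H$ such times suffice for $H$ atoms.

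Both theorems are proved in the Appendix.

Some restriction on the design is necessary. In the proof of Theorem III.1, take $t_j=\theta^j$ and $r_k=r_*\theta^{-k}$, with $\theta>1$ close to $1$. Only $2T$ different numbers $\phi(r_kt_j)$ then occur. The two distributions have at most $(T+1)\binom{3T-1}{T}\le(T+1)8^T$ atoms, which is only exponential in $T$.

The assumption on the initial value is also necessary. At a fixed rate, $1/y(t)$ is a linear function of $(1/K,1/y_0)$. If $y_0$ varies across subjects in an interval, the cube construction therefore forces more than $\log_2H$ times.

### C. Two-gate model

Consider the system

$$x_1'=r(1-x_1),\qquad x_2'=s(1-x_2),\qquad x_1(0)=x_2(0)=0,$$

with observation $y=x_1x_2=\phi(rt)\phi(st)$. We impose $0<r\le s$ to remove the symmetry between the gates.

**Theorem III.4.** In this model, every generic design of five times identifies every finitely supported distribution of $(r,s)$ among all probability distributions on $\{0<r\le s\}$.

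The proof is also in the Appendix. Three systems with two parameters and one output thus behave differently.

| Model | Times needed for $H$ atoms |
|---|---|
| Exponential growth, unknown rate and initial value | more than $\log_2H$ (cube construction applied to $\log y$) |
| Logistic growth, unknown rate and capacity | $(1+o(1))\log H/\log\log H$ |
| Two gates, unknown rates | at most $5$ |

## IV. Application to EIDGM

The logistic benchmark in [1] uses four positive times, as do the amyloid-β data. For any such design, Theorem III.1 gives two populations of at most $60$ atoms each that no estimator can distinguish, whatever the number of subjects measured at each time.

In the other direction, suppose that the design identifies $\mu$. With exact solutions and exact snapshots, the objective of EIDGM is the Wasserstein distance between the generated and observed laws of $(t,y)$. It is continuous on the weakly compact set of probability distributions on $\mathcal P$, and it vanishes only at $\mu$. Hence any sequence of generated distributions on $\mathcal P$ whose objective tends to zero converges weakly to $\mu$. The generator need not be discrete or know $H$.

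## V. Conclusion

For exact snapshots of finite logistic mixtures with a known common initial value and parameters in $\mathcal P$, the optimal number of observation times is asymptotic to $\log H/\log\log H$.

The result has several limitations. It gives no stability estimate under noise or finite sampling. The logistic upper bounds require large $T$, and we have no numerical bound on the ratio in Theorem III.2. We also do not know whether equally spaced times, or generic times without separation, attain the same order.

## Appendix: Supplemental materials

### A. Mathematical analysis

The proofs have three steps. First, we relate multiplicative relations among the numbers $\phi(rt_j)$ to the defect, which already proves Theorem III.4. Second, we show that removing times either splits an ambiguous set into many pieces or removes many relations. Third, we iterate this splitting.

Throughout, the design is generic in $\mathcal R$. Spans and dimensions are over $\mathbb Q$ unless indicated otherwise.

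#### 1) Multiplicative relations and the defect

**Lemma 3.** Let $Z\subset Y$ be finite-dimensional subspaces of $\mathcal R$, and let $F\subset\mathcal R$ be a field containing $e^Z$. Suppose that $\operatorname{td}(F(e^Y)/F)=\dim(Y/Z)$. Then the numbers $\phi(u)$, for positive $u\in Y\setminus Z$, are multiplicatively independent modulo $F^\times$.

*Proof.* Suppose that $\prod_{u\in U}\phi(u)^{\ell_u}\in F^\times$, where $U$ is a nonempty finite set of such elements and the $\ell_u$ are nonzero integers. Choose $b_1,\dots,b_s\in Y$ forming a basis of $Y/Z$, scaled so that every $u\in U$ has the form

$$u=u^\circ+\mathbf k_u\cdot b,\qquad u^\circ\in Z,\quad \mathbf k_u\in\mathbb Z^s\setminus\{0\}.$$

The elements $x_i=e^{-b_i}$ are algebraically independent over $F$. Moreover, $\phi(u)=1-\gamma_ux^{\mathbf k_u}$, where $\gamma_u=e^{-u^\circ}\in F$ is positive. The relation is therefore an identity of rational functions.

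Choose $\mathbf w\in\mathbb Z^s$ such that $\mathbf k\mapsto\mathbf w\cdot\mathbf k$ is injective on $\{0\}\cup\{\pm\mathbf k_u:u\in U\}$. Substituting $x_i=X^{w_i}$ shows that

$$\prod_{u\in U}(1-\gamma_uX^{d_u})^{\ell_u}$$

is a nonzero constant, where $d_u=\mathbf w\cdot\mathbf k_u\ne0$.

Take $u$ with $|d_u|$ maximal, and let $\zeta\in\mathcal R(\sqrt{-1})$ be a primitive $|d_u|$-th root of unity. The factor belonging to $u$ has a simple zero at $X_0=\gamma_u^{-1/d_u}\zeta$.

Suppose that the factor belonging to $u'$ also vanishes at $X_0$. Then $\zeta^{d_{u'}}$ is positive and hence equals $1$. By maximality, $d_{u'}=\pm d_u$. It follows that $\mathbf k_{u'}=\pm\mathbf k_u$ and $\gamma_{u'}=\gamma_u^{\pm1}$, with the same sign. Thus $u'=\pm u$, and positivity gives $u'=u$. The product therefore has a zero or a pole at $X_0$, a contradiction. ∎

**Lemma 4.** Let $Z$ be a finite-dimensional subspace of $\mathcal R$, and let $F\subset\mathcal R$ be a field containing $e^Z$. Let $U$ be a finite set of positive elements, and put $Y=Z+\operatorname{span}U$. Suppose that each $u\in U$ occurs with nonzero exponent in a relation $\prod\phi(u')^{\ell_{u'}}\in F^\times$ involving at most $L$ distinct elements of $U$. Then

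$$\dim(Y/Z)-\operatorname{td}(F(e^Y)/F)\ge\frac{\dim(Y/Z)}{L}.$$

*Proof.* Start with $Z_0=Z$. While $Z_k\ne Y$, choose $u\in U\setminus Z_k$ and form $Z_{k+1}$ by adjoining all elements of its relation. Factors with $u'\in Z_k$ belong to $F(e^{Z_k})$. Lemma 3, applied over that field, gives

$$\operatorname{td}\big(F(e^{Z_{k+1}})/F(e^{Z_k})\big)\le\dim(Z_{k+1}/Z_k)-1.$$

There are at least $\dim(Y/Z)/L$ steps. Summing over them proves the claim. ∎

For a nonempty finite set $R$ of positive rates, write

$$m=|R|,\qquad n=\dim_{\mathbb Q(\mathbf t)}\operatorname{span}_{\mathbb Q(\mathbf t)}R,$$

$$U_j=\{rt_h:r\in R,\ 1\le h\le j\},\qquad Y_j=\operatorname{span}U_j,\qquad \kappa_j=\kappa(Y_j).$$

Let $\lambda(U)$ be the rank of the lattice of relations $\prod_{u\in U}\phi(u)^{\ell_u}=1$, and put $\lambda_j=\lambda(U_j)$. Theorem II.1 gives

$$\kappa_j\le n.\tag{2}$$

**Lemma 5.** For $1\le j\le T$, we have $\dim(Y_j/Y_{j-1})\ge n$.

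*Proof.* Choose $R'\subset R$ such that $t_jR'$ gives a basis of $Y_j/Y_{j-1}$, and let $E$ be the $\mathbb Q(\mathbf t)$-span of $R'$. Then $t_jr\in Y_{j-1}+E$ for every $r\in R$. The column vector $\mathbf r$ of all rates therefore satisfies

$$(t_jI-B)\mathbf r\equiv0\pmod E$$

for some matrix $B$ over $\mathbb Q[t_1,\dots,t_{j-1}]$. Since $t_j$ is transcendental over this ring, $t_jI-B$ is invertible over $\mathbb Q(\mathbf t)$. Hence $R\subset E$ and $|R'|\ge n$. ∎

A similar dimension inequality appears in the proof of [11, Theorem 1.2].

*Proof of Theorem III.4.* Define partners and ambiguous sets using the two-gate output. Two partners share no rate: otherwise we could cancel a factor and use the injectivity of $\phi$ to see that the points coincide.

Suppose that a $5$-ambiguous set exists, and let $R$ contain both rates of each of its points. Every $u\in U_5$ then occurs with nonzero exponent in a relation

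$$\phi(rt_h)\,\phi(st_h)\,\phi(r't_h)^{-1}\phi(s't_h)^{-1}=1.$$

Apply Lemma 4 with $Z=0$, $F=\mathbb Q$ and $L=4$, followed by Lemma 5. This gives

$$\kappa_5\ge\tfrac14\dim Y_5\ge\tfrac54n>n,$$

contrary to (2). So no $5$-ambiguous set exists.

In particular, no two-point set is $5$-ambiguous, so the five output values determine $(r,s)$. Any distribution with the same snapshots as a finitely supported one is therefore finitely supported. If the two differed, the support of their difference would be $5$-ambiguous. ∎

For Theorem III.3 we also need to count relations of unrestricted length.

**Lemma 6.** We have $\lambda_j\le m\kappa_j$.

*Proof.* We show by induction on $|U|$ that $\lambda(U)\le m\,\kappa(\operatorname{span}U)$ for all $U\subset U_j$. The empty set is trivial. Let $U$ be nonempty and put $Y=\operatorname{span}U$.

We first find a hyperplane of $Y$ containing all but at most $m$ elements of $U$. Choose a $\mathbb Q(\mathbf t)$-linear functional $\psi$ on $\operatorname{span}_{\mathbb Q(\mathbf t)}R$ that does not vanish on all of $U$. Clear denominators so that $\psi(R)\subset\mathbb Q[\mathbf t]$. Let $M$ be the lexicographically largest monomial occurring in any $\psi(u)$ with $u\in U$.

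The coefficient of $M$ in $\psi(\cdot)$ is a nonzero $\mathbb Q$-linear functional on $Y$. Let $Z$ be its kernel. If $rt_h\in U\setminus Z$, then $M$ is the leading monomial of $t_h\psi(r)$. For each $r$, this holds for at most one $h$. Hence $1\le|U\setminus Z|\le m$.

If $\kappa(Z)=\kappa(Y)$, then Lemma 3 with $F=\mathbb Q(e^Z)$ shows that no relation involves $U\setminus Z$. Thus $\lambda(U)=\lambda(U\cap Z)\le m\kappa(Y)$. Otherwise $\kappa(Z)\le\kappa(Y)-1$, and

$$\lambda(U)\le\lambda(U\cap Z)+m\le m\kappa(Z)+m\le m\kappa(Y).\qquad∎$$

#### 2) Splitting an ambiguous set

Let $S$ be $j$-ambiguous with rate set $R$, and let $1\le i<j$. Join two points of $S$ if they are partners at one of $t_1,\dots,t_i$. We call the connected components of this graph the *$i$-components*. Each is $i$-ambiguous. Different components have disjoint sets of values at $t_1$, so $N$ is additive over them.

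**Proposition A.1.** Let $c$ be the number of $i$-components of $S$.

(a) We have $c>\frac12(j-i)\kappa_j-(\kappa_j-\kappa_i)$.

(b) If $i=j-1$, $\kappa_j=\kappa_{j-1}$, and $rt_j\notin Y_{j-1}$ for all $r\in R$, then $c\ge j+1$.

(c) If the $mj$ products $rt_h$, with $r\in R$ and $h\le j$, are distinct, then $c>\frac12(j-i)m-(\lambda_j-\lambda_i)$.

*Proof.* Put $F_h=\mathbb Q(e^{Y_h})$. Partners $v,w$ at $t_h$ satisfy

$$\frac{a_w}{a_v}=\frac{\phi(r_vt_h)}{\phi(r_wt_h)},\qquad r_v\ne r_w.\tag{3}$$

Consequently, $a_w/a_v\in F_i$ whenever $v$ and $w$ lie in the same $i$-component.

(a) Let $F$ be generated over $F_i$ by all ratios $a_w/a_v$ with $v,w\in S$. Then $\operatorname{td}(F/F_i)\le c-1$. With $d=\dim(Y_j/Y_i)$, this gives

$$\operatorname{td}(F(e^{Y_j})/F)\ge\operatorname{td}(F_j/F_i)-(c-1)=d-(\kappa_j-\kappa_i)-(c-1).$$

By (3), Lemma 4 applies with $Z=Y_i$, $U=\{rt_h:r\in R,\ i<h\le j\}$ and $L=2$. It bounds the left side by $d/2$. Thus $c-1\ge d/2-(\kappa_j-\kappa_i)$. Finally, $d\ge(j-i)n\ge(j-i)\kappa_j$ by Lemma 5 and (2).

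(b) The equality of defects means that $\operatorname{td}(F_j/F_{j-1})=\dim(Y_j/Y_{j-1})$. By Lemma 3, the numbers $\phi(rt_j)$ with $r\in R$ are multiplicatively independent modulo $F_{j-1}^\times$.

By Lemma 2, any one component contains points $v_1,\dots,v_j$ with distinct rates. Choose a partner $w_k\in S$ of $v_k$ at $t_j$. Then

$$\frac{a_{w_k}}{a_{v_1}}\equiv\frac{\phi(r_{v_k}t_j)}{\phi(r_{w_k}t_j)}\pmod{F_{j-1}^\times}.$$

By independence, these $j$ classes are nontrivial and pairwise distinct. Hence $v_1,w_1,\dots,w_j$ lie in $j+1$ different components.

(c) Let $G_h$ be the span of $\{\log\phi(u):u\in U_h\}$, so that $\dim G_h=mh-\lambda_h$. The surjection

$$\pi:\mathbb Q^{U_j\setminus U_i}\to G_j/G_i,\qquad \mathbf e_u\mapsto\log\phi(u),$$

has a kernel of dimension $\lambda_j-\lambda_i$.

Let $D$ be spanned by the vectors $\mathbf e_{r_vt_h}-\mathbf e_{r_wt_h}$, where $v,w$ are partners at $t_h$ and $i<h\le j$. Each of these vectors has two nonzero coordinates, and every coordinate occurs. Therefore $\dim D\ge(j-i)m/2$.

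By (3), $\pi(D)$ is spanned by differences $\log a_w-\log a_v$ modulo $G_i$. The class of $\log a_v$ modulo $G_i$ is constant on each $i$-component, so $\dim\pi(D)\le c-1$. Comparing dimensions proves (c). ∎

#### 3) Iterating the splitting

A *state* is a pair $(S,j)$ in which $S$ is $j$-ambiguous. We call $j$ its level and write $\kappa=\kappa_j$ and $\lambda=\lambda_j$ for its rate set.

A *move* to level $i$, where $1\le i<j$, replaces $S$ by an $i$-component $S'$ with the smallest value of $N$. Its *gain* is the number $c$ of $i$-components. Since $N(S)\ge cN(S')$, the initial value of $N$ is at least the product of all gains. After a move, the new values of $m,\kappa,\lambda$ are at most the old values of $m,\kappa_i,\lambda_i$. In particular, none of them increases.

Both proofs start at level $T$ and use the following two kinds of moves.

*Triple moves.* While $j\ge4$ and $\kappa\ge2T^3$, move down three levels. By Proposition A.1(a), the gain exceeds $\kappa/2\ge T^3$.

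*Single moves.* Afterwards, move down one level at a time, and put $\Delta=\kappa_j-\kappa_{j-1}$. If $\Delta\le\kappa/4$, the gain exceeds $\kappa/4$, by Proposition A.1(a). Otherwise we call the move *wasted*.

A wasted move reduces the positive integer $\kappa$ to less than $3\kappa/4$. When the triple moves end, either $j\le3$ or $\kappa<2T^3$. Hence only $O(\log T)$ moves are wasted, with an absolute implied constant.

*Proof of Theorem III.2.* Fix a large $T$ and put $H=\lfloor T!/6^T\rfloor$. Suppose that, for every positive integer $q$, some generic $q$-separated design fails to identify a distribution with at most $H$ atoms. For each $q$, Lemma 1 gives a $T$-ambiguous set with $N\le H$, at most $H^2$ points, and rates in $[r_-,r_+]$.

Take a nonprincipal ultraproduct over $q$. By Łoś's theorem, we obtain a design and a finite $T$-ambiguous set $S$ over an ultrapower $\mathcal R$, with the same three properties. The design is generic in $\mathcal R$, because genericity is a conjunction of first-order conditions, one for each polynomial system and each time.

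Every ratio $t_j/t_{j-1}$ now exceeds every ordinary integer. Each element of $Y_{j-1}$ is bounded in absolute value by an ordinary integer multiple of $t_{j-1}$, whereas $rt_j\ge r_-t_j$ is not. Thus $rt_j\notin Y_{j-1}$ in every state.

Make triple moves and then single moves down to level $1$. Divide the moves that are not wasted into two groups.

- The first group consists of the single moves with $1\le\Delta\le\kappa/4$. Let $\alpha$ be their number. Each strictly decreases $\kappa$, so they occur at distinct positive integer values of $\kappa$. Their gains multiply to at least $\alpha!/4^\alpha$.
- The second group consists of the triple moves and the single moves with $\Delta=0$. Let $\beta$ be the total number of levels they descend. From level $j$, a triple move gains at least $j(j-1)(j-2)$, and such a single move gains at least $j$, by Proposition A.1(b). Their gains multiply to at least a product of $\beta$ distinct positive integers, and hence to at least $\beta!$.

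Put $s=\alpha+\beta$, so that $T-O(\log T)\le s\le T$. Since $\binom s\alpha4^\alpha\le5^s$,

$$N(S)\ge\frac{\alpha!\,\beta!}{4^\alpha}\ge\frac{s!}{5^s}\ge\frac{T!}{5^T\,T^{O(\log T)}}>\frac{T!}{6^T}$$

once $T$ exceeds an absolute constant. This contradicts $N(S)\le H$. ∎

*Proof of Theorem III.3.* Work in $\mathbb R$, and let $S\subset\mathcal P$ be $T$-ambiguous. Separation makes the intervals $[r_-t_h,r_+t_h]$ disjoint, so Proposition A.1(c) applies in every state. Put

$$k=\lceil\sqrt T/\log T\rceil,\qquad b=2k+2.$$

We descend in three stages and stop as soon as the level is at most $b$.

First, make the triple moves, followed by single moves for as long as $\kappa>k$. Apart from $O(\log T)$ wasted moves, this stage gains a factor of at least $k/4$ per level. In every later state, Lemma 6 gives $\lambda\le km$.

Second, while $m\ge T^b$, move down $b$ levels. By Proposition A.1(c), each gain exceeds $bm/2-km=m\ge T^b$. When this stage ends with $m<T^b$, we have $\lambda<kT^b$.

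Third, move down one level at a time. If $\lambda_j-\lambda_{j-1}\le m/4$, then Proposition A.1(c) and Lemma 2 give a gain greater than $m/4>j/4>k/4$. Otherwise the positive integer $\lambda$ decreases by more than $m/4\ge\lambda/(4k)$. The number of moves of this second kind is at most

$$1+4k\log(kT^b)=O(k^2\log T)=O(T/\log T).$$

All but $O(T/\log T)$ levels therefore contribute a factor of at least $k/4$. The initial set satisfies

$$N(S)\ge(k/4)^{T-O(T/\log T)}=T^{(1/2-o(1))T},$$

and Lemma 1 completes the proof. ∎
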